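\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\*#1{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fc}{f_{\textnormal{causal}}}
\newcommand{\gc}{g_{\textnormal{causal}}}
\newcommand{\hc}{h_{\textnormal{causal}}}
\newcommand{\Qdo}{\mathcal{Q}^{(\textnormal{do})}}
\DeclareMathOperator{\Ima}{Im}

\title{Invariance \& Causal Representation Learning:\\
A Short Proof of Non-Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bing, Wahl, Ninad and Runge showed that invariant prediction of a scalar
target does not identify latent causal variables. Even if the mechanism of
the target is linear, the representation admits nonlinear
reparametrizations that are arbitrary on a hyperplane. We prove this
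theorem in a few lines by permuting each level set of the mechanism. The
proof needs no coordinates, no reduction to a special case and no explicit
nonlinear function, and it leaves the mechanism itself unchanged.
\end{abstract}

\section{Introduction}

Causal representation learning seeks the causal variables behind a set of
measurements \citep{scholkopf}. When these variables are observed, the
invariance of a mechanism under interventions can reveal the causes of a
target \citep{peters} and single out its mechanism as the best worst-case
predictor \citep{meinshausen}. Bing et al.\ \citep{bing} asked whether this
signal also recovers variables that are latent, and found that it does not.
Their Theorem~1 treats unconstrained models. Their Theorem~2, which we take
as the main result, shows that the failure persists under a linear
mechanism.

The original proof of Theorem~2 is elementary and has two stages. It first
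treats the mechanism $\*z\mapsto z_1$, using the map
$(z_1,z_2^3,\dots,z_d^3)$. It then carries this example to a general linear
mechanism by an orthogonal transformation and checks that the required
properties survive. The insight that a scalar target constrains only one
direction belongs to that proof. We show that it can be applied directly,
without either stage.

This note contributes the following:
\begin{itemize}
\item We prove the full theorem from one observation: a function does not
change when each of its level sets is permuted. Nonlinearity is then
obtained by avoiding one value at one point.
\item The same argument gives slightly more. The reparametrization is not
even affine, and the learned mechanism equals the true one.
\item We check that nothing is lost. The construction includes smooth maps
and, up to a linear change of variables, every reparametrization that keeps
the mechanism linear.
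\end{itemize}

\section{Problem setting}\label{sec:setting}

We work in the setting of \citep{bing} and keep the numbering of its two
theorems.

\paragraph{Notation.}
Vectors and matrices are bold. A \emph{permutation} of a set is any
bijection of that set onto itself. The inverse of an injective map $g$ is
taken on its image $\Ima(g)$.

\paragraph{Data generating process.}
Latent variables $\*Z=(Z_1,\dots,Z_d)$ and a target $Y$ follow an acyclic
structural causal model with independent, centered, additive noise terms, in
which $Y$ has no children. One observes $(\*X,Y)$, where
\[
\*X=\gc(\*Z),\qquad Y=\fc(\*Z)+\varepsilon_Y ,
\]
and $\gc:\R^d\to\R^p$ is injective. An \emph{environment} is the
distribution obtained by setting a possibly empty subset of the $Z_j$ to
constants. Thus $\varepsilon_Y$ has the same law in every environment and is
always independent of $\*Z$. We write $\Qdo$ for the family of environments
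$\mathrm{do}(\*Z=\*a)$, $\*a\in\R^d$. As the squared loss presupposes,
predictors are measurable and $\sigma^2:=\mathbb{E}[\varepsilon_Y^2]$ is
finite.

\paragraph{Objective.}
A learned injective map $\hat g$ yields the representation
$\hat{\*Z}=\hat g^{-1}(\*X)$, which should recover $\*Z$ in the following
sense.

\begin{definition}[Disentanglement, as in \citep{bing}]\label{def:dis}
$\hat{\*Z}$ is \emph{causally disentangled} if $\hat{\*Z}=\*D\*P\*Z$ almost
surely, for some invertible diagonal matrix $\*D$ and some permutation
matrix $\*P$.
\end{definition}

\section{Invariance for causal representation learning}

For a nonempty family $\mathcal{Q}$ of environments, the learning problem is
\begin{equation}\label{eq:opt}
\min_{f,g}\ \sup_{Q\in\mathcal{Q}}\
\mathbb{E}_Q\bigl[(Y-f(g^{-1}(\*X)))^2\bigr].
\end{equation}
Sections~\ref{ssec:joint} and~\ref{ssec:over} make the note self-contained.
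The new proof is in Section~\ref{ssec:lin} and can be read on its own.

\subsection{The composed predictor is unique}\label{ssec:joint}

The following fact, proved in Appendix~\ref{app:proof}, explains why
$\hc:=\fc\circ\gc^{-1}$ is called the solution of \eqref{eq:opt}.

\begin{lemma}[cf.\ {\citep[Lemma~2]{bing}}]\label{lem:opt}
Every pair $(f,g)$ with $f\circ g^{-1}=\hc$ on $\Ima(\gc)$ solves
\eqref{eq:opt}. For $\mathcal{Q}=\Qdo$, no other pair does.
\end{lemma}

\subsection{Overparametrization without constraints}\label{ssec:over}

\begin{theorem}[{\citep[Theorem~1]{bing}}]\label{thm:one}
Problem \eqref{eq:opt} does not identify the causal variables. For every
model of Section~\ref{sec:setting} and every environment, it has a solution
whose representation is not causally disentangled in that environment.
\end{theorem}

\begin{proof}
For any homeomorphism $T$ of $\R^d$, the pair
$(\fc\circ T^{-1},\,\gc\circ T^{-1})$ has composed predictor $\hc$. It
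therefore solves \eqref{eq:opt}, and its representation is $T(\*Z)$. Take
$\*a$ in the support of $\*Z$ and choose $T$ so that exactly one of $\*a$
and $T(\*a)$ is zero; a translation will do. If $T(\*Z)=\*D\*P\*Z$ almost
surely, then $T(\*a)=\*D\*P\*a$ by continuity. This is impossible because
$\*D\*P$ is invertible.
\end{proof}

The cancellation of $T$ is the argument of \citep{bing}. We have only added
the check against Definition~\ref{def:dis}.

\subsection{Insufficiency of a linear causal mechanism}\label{ssec:lin}

Suppose now that the true and the learned mechanism must both be linear.
Does this force the reparametrization between them to be linear?

\begin{theorem}[{\citep[Theorem~2]{bing}}]\label{thm:two}
In the setting of Section~\ref{sec:setting}, let $d\ge2$ and let
$\fc:\R^d\to\R$ be linear and nonzero. There is a nonlinear bijection
$\Psi:\R^d\to\R^d$ for which $\hat f:=\fc\circ\Psi$ is linear. On the
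$(d-1)$-dimensional subspace $\ker\fc$, one may prescribe $\Psi$ to be any
permutation of that subspace, so $\Psi$ is not unique. With
$\hat g:=\gc\circ\Psi$, one has $\hat f\circ\hat g^{-1}=\hc$.
\end{theorem}

\begin{proof}
The hyperplanes $H_t:=\{\*z:\fc(\*z)=t\}$, $t\in\R$, partition $\R^d$. Let
$\Psi$ permute each of them in any way. Then $\Psi$ is a bijection,
$\hat f=\fc\circ\Psi=\fc$ is linear, and
$\hat f\circ\hat g^{-1}=\fc\circ\Psi\circ\Psi^{-1}\circ\gc^{-1}=\hc$.

To make $\Psi$ nonlinear, take $\*v\in H_1$ and choose the permutation of
$H_2$ last, so that
\begin{equation}\label{eq:avoid}
\Psi(2\*v)\neq2\Psi(\*v)-\Psi(\*0).
\end{equation}
This is possible because $H_2$ has more than one point when $d\ge2$. No
affine map satisfies \eqref{eq:avoid}, and the permutation of $H_0=\ker\fc$
was arbitrary.
\end{proof}

Since $\hat f=\fc$, even exact knowledge of the mechanism does not remove
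the ambiguity. Nor does it help to relax Definition~\ref{def:dis} to affine
equivalence. Under $\mathrm{do}(\*Z=\*a)$ we have
$\hat{\*Z}=\Psi^{-1}(\*a)$, so a relation $\hat{\*Z}=\*M\*Z+\*b$ valid
throughout $\Qdo$ would make $\Psi$ affine.

\paragraph{Extent of the freedom.}
The proof in \citep{bing} expresses the freedom in $\Psi$ through its
components: one is linear, and the other $d-1$ are subject only to
invertibility. Our construction has this freedom too. For $\fc(\*z)=z_1$,
the maps that permute every $H_t$ are exactly the bijections
$(z_1,\psi_2(\*z),\dots,\psi_d(\*z))$.

More generally, let $\Phi$ be any bijection for which $\fc\circ\Phi$ is
linear. This functional is nonzero because $\Phi$ is onto, so it equals
$\fc\circ\*L$ for some invertible linear map $\*L$. The bijection
$\Psi:=\Phi\circ\*L^{-1}$ then satisfies $\fc\circ\Psi=\fc$, that is, it
permutes every $H_t$. Conversely, $\fc\circ\Psi\circ\*L=\fc\circ\*L$ is
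linear for all such $\Psi$ and $\*L$. The maps $\Psi\circ\*L$ are therefore
precisely the reparametrizations that keep the mechanism linear.

\subsection{Practical considerations}

Theorem~\ref{thm:two} asks for no regularity, but learned representations
are usually continuous. The permutations in the proof can be chosen
accordingly. Let $\varphi$ be the prescribed permutation of $H_0$ and fix a
nonzero $\*u\in H_0$. Write each point uniquely as $\*k+t\*v$ with
$\*k\in H_0$, and set
\begin{equation}\label{eq:smooth}
\Psi(\*k+t\*v)=\varphi(\*k)+t^2\*u+t\*v,
\quad\text{so that}\quad
\Psi^{-1}(\*k+t\*v)=\varphi^{-1}(\*k-t^2\*u)+t\*v .
\end{equation}
This map permutes every $H_t$ and extends $\varphi$, and the two sides of
\eqref{eq:avoid} differ by $2\*u$. It is a homeomorphism or a diffeomorphism
whenever $\varphi$ is.

For $\varphi=\mathrm{id}$, the learned representation is
\[
\hat{\*Z}=\*Z-\fc(\*Z)^2\,\*u .
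\]
In a coordinate $i$ with $u_i\neq0$, any relation $\hat{\*Z}=\*M\*Z+\*b$ is
a polynomial equation in $\*Z$ of degree exactly two. It therefore has
probability zero whenever $\*Z$ has a Lebesgue density. The ambiguity is
thus not an artifact of discontinuous maps or of null sets.

\section{Outlook}

The proof uses only that $\*0$, $\*v$ and $2\*v$ lie in different level sets
and that the last of these has a second point. It therefore also applies to
a vector-valued linear mechanism that is neither zero nor injective: take
any $\*v\notin\ker\fc$, and $\Psi$ is again arbitrary on $\ker\fc$. If $\fc$
is injective, applying a linear left inverse to $\fc\circ\Psi=\hat f$ shows
that $\Psi$ is linear whenever $\hat f$ is. In particular, the hypothesis
$d\ge2$ cannot be dropped. This agrees with the role of sufficiently varied
tasks in the positive results of \citep{lachapelle}.

\paragraph{Conclusion.}
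Prediction of the target is blind to rearrangements within the level sets of
its mechanism, and the impossibility theorem of Bing et al.\ follows
directly from this. Any further assumption meant to restore identifiability
has to constrain the representation within these sets.

\appendix

\section{Proof of Lemma~\ref{lem:opt}}\label{app:proof}

\begin{proof}
Put $h=f\circ g^{-1}$. In every environment $Y=\hc(\*X)+\varepsilon_Y$, with
$\varepsilon_Y$ centered and independent of $\*Z$. Conditioning on $\*Z$
gives
\[
\mathbb{E}_Q\bigl[(Y-h(\*X))^2\bigr]
=\sigma^2+\mathbb{E}_Q\bigl[(\hc(\*X)-h(\*X))^2\bigr].
\]
The worst-case risk is thus at least $\sigma^2$, with equality if $h=\hc$ on
$\Ima(\gc)$. If $h$ and $\hc$ differ at some point $\gc(\*a)$, the risk
under $\mathrm{do}(\*Z=\*a)$ exceeds $\sigma^2$.
\end{proof}

\section{Detailed related work}

\paragraph{Invariance and distributional robustness.}
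The worst-case optimality of causal predictors is studied in
\citep{rojas,meinshausen}. The latent setting, both impossibility theorems
and the risk decomposition behind Lemma~\ref{lem:opt} are taken from Bing et
al.\ \citep{bing}, the closest earlier work. Our numbering and comparisons
refer to its December 2023 version. A journal version, with T.~Hochsprung as
an additional author, appeared in \emph{TMLR} in 2024; we have not compared
our proof with that text.

\paragraph{Identifiability from prediction.}
Marconato et al.\ \citep{marconato} characterize next-token predictors that
define the same distribution. Their Appendix~B.5 gives a two-dimensional
example in which the coordinate ignored by the linear head is distorted
nonlinearly, much as in the special case of \citep{bing}. Sevetlidis
\citep{sevetlidis} formalizes the principle that a predictor determines only
the properties shared by all its factorizations. The fibers in that work are
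sets of factorizations rather than level sets in latent space. Its basic
counterexample appends coordinates, so it does not give a bijection of
$\R^d$.

\paragraph{Transformations of latent space.}
Acting separately on the level sets of a function is a standard device, and
we claim no novelty for it beyond its use to shorten this proof. A familiar
instance is the radius-dependent rotation of nonlinear independent component
analysis \citep{hyvarinen}. Xi and Bloem-Reddy \citep{xi} give a general
account of non-identifiability in terms of latent transformations. For
$\varphi=\mathrm{id}$, the map \eqref{eq:smooth} is a nonlinear shear, known
in machine learning as an additive coupling layer \citep{dinh}.

\end{document}
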